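# The Cost of Determinism in Robust DIC–BIC Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces $n$ bidders with i.i.d. values in $[0,1]$ and knows only the expected highest value $\mu$. A second-price auction with a random reserve is known to guarantee the worst-case optimal Bayesian revenue. We determine how far this result extends to deterministic dominant-strategy mechanisms, for $\mu$ bounded away from one. Their best guarantee is of order $\mu/[n(\mu^{-1/(n+1)}-1)]$. Their relative loss is of order $\min\{1,\ln(1/\mu)/n\}$ until $n$ reaches order $\ln^2(1/\mu)$, and is exactly zero thereafter. If the seller also knows the expected second-highest value and competition is low, determinism is strictly costly for every $n$. (JEL C72, D44, D82.)

## 1 Introduction

The optimal auction of Myerson (1981) can be chosen to have two attractive properties: bidders have dominant strategies, and the seller uses no lottery. Bachrach, Chen, Talgam-Cohen, Yang, and Zhang (2026), henceforth BCTYZ, show that the first property survives when the seller knows only the expected highest value $\mu$ of $n$ i.i.d. bidders. A dominant-strategy incentive compatible (DIC) mechanism guarantees the lowest optimal Bayesian incentive compatible (BIC) revenue consistent with her information. That mechanism is a second-price auction with a random reserve (SPA-RR), so she must commit to a lottery. We ask whether the second property can be kept as well, and what it costs when it cannot.

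Let $L=\ln(1/\mu)$, with values in $[0,1]$ and $\mu$ bounded away from one. Theorem 1 identifies three regimes. With fewer than about $L$ bidders, determinism can cost an unbounded factor, which we determine up to a constant. Between about $L$ and $L^2$ bidders, the relative loss is of order $L/n$. Beyond a constant multiple of $L^2$, a deterministic mechanism attains the Bayesian benchmark exactly.

The threshold reflects a trade-off for Nature. The worst-case distribution spreads surplus over about $L$ price scales. When all of a bidder's rivals have value zero, her price can depend only on her identity. The seller then has $n$ prices to cover $L$ scales, and Nature gains a fraction $L/n$ of revenue by placing values just below them. Making this event likely requires an atom at zero, which costs Nature a fraction $1/L$. The deviation pays when $n$ is small relative to $L^2$.

Showing that no other deviation pays is harder, because the benchmark leaves no room for error near the worst-case distribution. We compute each bidder's reserve from her rivals' bids. The computation is designed so that the revenue Nature gains by biasing the reserves is always smaller than what it loses by leaving the worst case.

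Two further impossibility results hold for every number of bidders. A deterministic mechanism that sells only to a highest bidder never attains the benchmark (Theorem 2). When the seller also knows the expected second-highest value, no deterministic mechanism attains it in the low-competition region of BCTYZ. Away from the boundary of that region, the loss is of order $1/n$ (Theorem 3). Table 1 collects the results.

| Seller's information | Number of bidders | Relative loss from determinism |
|---|---|---|
| Surplus | $n\le c_0L^2$ | of order $\min\{1,L/n\}$ |
| Surplus | $n\ge C_0L^2$ | zero |
| Surplus and low competition | any $n\geq2$ | strictly positive |

*Table 1: The cost of determinism. The constants depend on an upper bound $\bar\mu<1$ on $\mu$.*

Section 2 sets up the model, Section 3 treats known surplus, and Section 4 adds information about competition. Appendix A proves the supporting lemmas. We first discuss earlier work.

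The closest work is BCTYZ, whose benchmarks and revenue representation we use. Anunrojwong, Balseiro, and Besbes (2022) obtain a reserve distribution from the same family under minimax regret, and show that it outperforms any deterministic common reserve. Suzdaltsev (2020a) finds the best deterministic common reserve for i.i.d. values with a known mean. Suzdaltsev (2020b) finds the best deterministic mechanism under known means and arbitrary correlation. Our bounds cover all deterministic DIC mechanisms under i.i.d. values, where asymmetry and rivals' bids can replace a lottery.

The idea of replacing randomness by asymmetry is due to Aggarwal, Fiat, Goldberg, Hartline, Immorlica, and Sudan (2011), who derandomize multi-unit auctions while approximately preserving revenue. Chen, He, Li, and Sun (2019) purify Bayesian mechanisms exactly, but for a known atomless distribution. Here one mechanism must serve all feasible distributions, and atoms determine the threshold.

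Methodologically, we borrow pricing from rivals' bids (Segal, 2003) and the extraction of randomness from the arrangement of an i.i.d. sample (von Neumann, 1951; Elias, 1972). We also use the standard fact that adding independent bits modulo two multiplies their biases. Our optimal mechanism reads bids to unlimited precision. It shows that the lower bound is tight and is not a practical proposal.

## 2 Model

### 2.1 Auction Environment

One good is offered to $n\ge2$ bidders, whose private values are i.i.d. with an arbitrary CDF $F$ on $[0,1]$. Write $v_{(1)}\ge v_{(2)}\ge\cdots$ for the order statistics and $y_i=\max_{j\ne i}v_j$. Posting price $x$ to one bidder earns
$$\rho(x)=x\,(1-F(x-)),\qquad \rho(\infty)=0.$$

### 2.2 Information and Revenue Benchmarks

The seller knows $\mathbb E[v_{(1)}]=\mu\in(0,1)$, and in Section 4 also $\mathbb E[v_{(2)}]=\eta$. Distributions consistent with her information are *feasible*. A mechanism's *guarantee* is the infimum of its expected revenue over them. The minmax BIC revenue $R$ is the infimum of the optimal Bayesian revenue over them, and no guarantee exceeds it. We use three results of BCTYZ.

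**(B1)** (Their Theorem 1 and Proposition 1.) Let $u(x)=(1-a/x)^+$. The equal-revenue distribution $F_a$ equals $u$ on $[0,1)$. Choose $a$ so that its expected highest value is $\mu$. If only $\mu$ is known, then $R=1-(1-a)^n$, and every SPA-RR earns $R$ under $F_a$. The SPA-RR with reserve CDF
$$H(x)=\lambda\,u(x)^{1-n}\int_a^x u(s)^{n-1}\frac{ds}{s},\qquad a<x\le1,$$
guarantees $R$, where $\lambda$ is set so that $H(1)=1$.

**(B2)** (Their Lemma 1.) An SPA-RR with an absolutely continuous reserve CDF $K$ earns
$$\int_0^1\big[(1-F^n)(xK'+K)-nKF^{n-1}(1-F)\big]dx .$$

**(B3)** (Their Theorem 3 and Section 4.2.) Let $\underline\eta(\mu)$ and $\bar\eta(\mu)$ be the expected second-highest values under the Bernoulli and equal-revenue distributions with expected highest value $\mu$. Suppose both statistics are known. If $\bar\eta(\mu)\le\eta<\mu$, the second-price auction guarantees $R=\eta$. If $\underline\eta(\mu)<\eta<\bar\eta(\mu)$, there are $0<\alpha<q<1$ such that the distribution with
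$$1-F(x)=\min\{q,\alpha/x\},\qquad 0\le x<1,\tag{1}$$
is feasible and $R=1-(1-\alpha)^n$. In this case an SPA-RR with a continuous reserve CDF guarantees $R$.

### 2.3 Deterministic Mechanisms

A *deterministic mechanism* is a measurable, DIC, ex-post individually rational mechanism with allocations in $\{0,1\}$. Let $R^{\det}$ be the supremum of the guarantees of such mechanisms.

In a deterministic mechanism, bidder $i$ faces a threshold $p_i(v_{-i})\in[0,1]\cup\{\infty\}$. She wins above it and loses below it. She pays at most the threshold if she wins and at most zero if she loses. Given $v_{-i}$, her expected payment is therefore at most $\rho(p_i(v_{-i}))$. We abbreviate $p_i=p_i(0,\dots,0)$.

Our constructions quote each bidder a price that depends only on her rivals' bids, and sell to the lowest-labelled bidder who can afford hers. Such a mechanism is DIC provided that, whenever two bidders can afford their prices, both are indifferent. This holds, in particular, when every bidder $i$'s price is at least $y_i$.

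**Lemma 1.** *Suppose the support of $F$ has maximum $b$, with an atom of mass $f$ there, and $\rho(p_i(v_{-i}))\le bf$ almost surely for all $i$. For any measurable sets $\mathcal W_i\subseteq[0,b)^{n-1}$, expected revenue is at most*
$$b\,[1-(1-f)^n]-\sum_i\mathbb E\big[(bf-\rho(p_i(v_{-i})))\mathbf 1\{v_{-i}\in\mathcal W_i\}\big].$$

*Proof of Lemma 1.* Let $\chi_i(v_{-i})$ indicate that $i$ would win with value $b$. Her conditional expected payment is at most
$$\chi_i bf-\chi_i\big(bf-\rho(p_i(v_{-i}))\big)\mathbf 1\{v_{-i}\in\mathcal W_i\}.$$
The sum $\sum_i f\,\mathbb E\chi_i$ is the probability that a bidder with value $b$ wins. It is at most $1-(1-f)^n-\sum_i f\Pr(v_{-i}\in\mathcal W_i,\chi_i=0)$. Combining the two bounds proves the claim. ∎

**Lemma 2.** *For every continuous reserve CDF $K$, there is a deterministic mechanism whose revenue, under every $F$, is at least that of the SPA-RR minus $\mathbb E[v_{(1)}-v_{(2)}]/n$.*

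*Proof of Lemma 2.* Quote bidder $i$ the price $\max\{r_i,y_i\}$, where $K(r_i)=(i-1)/n$. By symmetry of the values, this earns at least as much as the SPA-RR that uses the empirical CDF $\hat K$ of the $r_i$. An SPA-RR earns $v_{(1)}K(v_{(1)})-\int_{v_{(2)}}^{v_{(1)}}K$ at each profile, and $K\le\hat K\le K+1/n$. ∎

## 3 Knowing the Expected Highest Value

### 3.1 Statement of the Result

Fix $\bar\mu<1$. In Sections 3.1–3.3 and Appendix A we assume $\mu\le\bar\mu$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\bar\mu$.

**Theorem 1.** *There are $c_0,C_0>0$, depending only on $\bar\mu$, such that the following hold for all $n\ge2$ and $\mu\le\bar\mu$, with $L=\ln(1/\mu)$.*

*(i)* $\displaystyle R^{\det}\asymp\frac{\mu}{n(\mu^{-1/(n+1)}-1)}$, *whereas* $\displaystyle R\asymp\frac\mu L$.

*(ii) If $n\le c_0L^2$, then $1-R^{\det}/R\asymp\min\{1,L/n\}$.*

*(iii) If $n\ge C_0L^2$, then a deterministic mechanism guarantees exactly $R$.*

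We first estimate $R$. Put $\tau=na$. Since $(1-a)^n\ge1-\bar\mu$, we have $R\asymp\tau\le\bar\tau$ for a constant $\bar\tau\ge1$. Expanding the integral in (B1) gives
$$H(x)=\lambda\sum_{j\ge1}\frac{u(x)^j}{n-1+j},\tag{2}$$
so $1/\lambda\asymp1+\ln^+(1/\tau)$. Integration by parts gives $\mu=R+\tau(1-a)^{n-1}/\lambda$. Hence $\tau\lesssim\mu\lesssim\sqrt\tau$, and
$$\lambda\asymp1/L,\qquad R\asymp\tau\asymp\mu/L.\tag{3}$$

Three propositions complete the proof. Proposition 1 gives (i). Proposition 2 gives the lower bound on the loss in (ii), and the upper bound follows from (3) and Lemma 2, which shows that $R^{\det}\ge R-\mu/n$. Proposition 3 gives (iii).

### 3.2 The Revenue Loss with Few Bidders

**Proposition 1.** *With $\kappa=\mu^{-1/(n+1)}$,*
$$\frac{\mu}{n(\kappa-1)}\lesssim R^{\det}\le\frac{4\mu}{n(\kappa-1)}.$$

*Proof of Proposition 1.* For the upper bound, take a mechanism with guarantee $D>0$, and let $\Sigma(x)=\sum_{i:p_i\le x}p_i$. For $x\in[\mu,1]$, consider the feasible distribution on $\{0,x\}$. Some bidder has value $x$ with probability $\mu/x$, and at least two do with probability at most $(\mu/x)^2$. Thus
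$$D\le\frac{\mu^2}{x}+\frac{\mu\,\Sigma(x)}{nx}.$$

Put $\gamma=2\mu/(nD)$ and $x_*=n\gamma\mu\ge2\mu$. Then $\Sigma(x)\ge x/\gamma$ on $[x_*,1]$. Each $p_i\in(x_*,1]$ is therefore at most $\gamma\Sigma(p_i-)$, and raises $\Sigma$ by a factor of at most $1+\gamma$. If $x_*\le1$ and $j$ thresholds are at most $x_*$, then
$$1\le\gamma\Sigma(1)\le j\gamma x_*(1+\gamma)^{n-j}\le x_*(1+\gamma)^n.$$
The last expression is also at least one when $x_*>1$. So $1/\mu\le n\gamma(1+\gamma)^n\le(1+2\gamma)^{n+1}$, which gives the upper bound.

For the lower bound, quote bidder $i$ the price $y_i$ if $y_i\ge\mu/3$, and $\kappa^{-i}$ otherwise. Note that $\kappa^{-n}=\mu\kappa>\mu$. Let $D$ now denote expected revenue under a feasible $F$, and let $\pi(x)=\Pr(v_{(1)}\ge x)$. Splitting the bidders into two nearly equal groups shows that $\Pr(v_{(2)}\ge x)\ge\pi(x)^2/5$.

If $\pi(\mu/3)>1/2$, then $D\ge\mu/60$. Otherwise,
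$$D\ge\frac15\int_{\mu/3}^1\pi^2dx+\frac1{2n}\sum_i\kappa^{-i}\pi(\kappa^{-i}).$$
Split $\mu=\int_0^1\pi$ at $\mu/3$ and $\mu\kappa$, and apply Cauchy–Schwarz to the middle part. This gives $2\mu/3\le\sqrt{5\mu\kappa D}+2n(\kappa-1)D$. In both cases the claim follows from $1\le\kappa\lesssim n(\kappa-1)$. ∎

Two-point distributions are too coarse to locate the threshold. We use instead the following perturbation of (1). Fix $\delta\le1/2$ and a set of bidders with $p_i\in(0,1]$. The *notched* distribution is given by
$$1-F(x)=\min\Big\{q,\ \frac\alpha x,\ \min_{i:\,(1-\delta)p_i\le x}\frac{(1-\delta)\alpha}{p_i}\Big\},\qquad x<1,\tag{4}$$
where $i$ ranges over the chosen set. It satisfies $\rho\le\alpha$ everywhere, and $\rho(p_i)\le(1-\delta)\alpha$ for the chosen bidders. Notch $i$ changes the CDF by at most $2\delta\alpha/x$, and only on $[(1-\delta)p_i,\,p_i/(1-\delta)]$. Hence the $L^1$ distance between the CDFs in (1) and (4) is at most $8n\delta^2\alpha$.

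**Proposition 2.** *If $n\le10^{-6}L^2$, then $R^{\det}\le\big(1-\min\{1,L/n\}/256\big)R$.*

*Proof of Proposition 2.* Fix a mechanism. Let $\ell=\ln(1/R)\ge L$ and $\delta=\min\{1,L/n\}/64$. The hypothesis and $n\ge2$ give $\delta\ell\ge13$. Also $8n\delta^2\le\delta\ell/8$.

Take $q=1/(2n)$ and $n\alpha=\sigma:=(1+\delta/4)R$, and notch all $p_i\in(0,1]$. Using $1-F^n\ge n(1-F)-n^2(1-F)^2/2$, we obtain
$$\mathbb E[v_{(1)}]\ge\sigma\Big(\frac12+\ln\frac1{2\sigma}-8n\delta^2\Big)\ge R\Big(1+\frac\delta4\Big)\Big(\ell-\frac12-\frac{\delta\ell}8\Big)\ge R(1+\ell).$$
Under $F_a$ we have $\Pr(v_{(1)}>x)\le\min\{1,R/x\}$, so $\mu\le R(1+\ell)$. We can therefore lower $\alpha$ until the notched distribution is feasible.

All of a bidder's rivals have value zero with probability at least $1/2$. Revenue is thus at most $\sigma(1-\delta/2)\le(1-\delta/4)R$. ∎

### 3.3 The Revenue Guarantee with Many Bidders

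**Proposition 3.** *If $C_0$ is sufficiently large and $n\ge C_0L^2$, a deterministic mechanism earns at least $R$ under every feasible distribution.*

Here and in Appendix A, $o(1)$ denotes a quantity that vanishes as $C_0\to\infty$, uniformly in $\mu$, $n$ and $F$. Put $t=t(x)=\tau/x$ and $\Lambda=n/a$. We write $\mathrm{poly}$ for a factor bounded by a fixed power of $\Lambda$. By (3),
$$L\lesssim\ln\Lambda=o(\sqrt n),\qquad L/n=o(\lambda).\tag{5}$$

*Proof of Proposition 3.* The proof has four steps. The lemmas are proved in Appendix A.

**Step 1: Modify the random reserve.**

Nature can cheaply rearrange values near $a$ and near $1$, so prices in those ranges should not be computed from such values. We remove them from the reserve distribution and offer them to bidder $n$ on an event that involves only moderate bids.

Let $m=n-103$, and call the $102$ bidders $m+1,\dots,n-1$ *witnesses*. For $\xi\in[0,1]$, let $b_\xi=(1+\xi)/8$. Let $E(\xi)$ be the event that bidders $1,\dots,m$ bid below $b_\xi$ and all witnesses bid in $[b_\xi,2b_\xi)$. Its probability under $F_a$ is $P(\xi)\asymp a^{102}$. Let $G$ be the uniform CDF on $[1/2,3/4]$, and define
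$$\varepsilon=\frac1{2n}\int_0^1P(\xi)\,d\xi,\qquad A=Hu^{n-1},\qquad\chi(A)=\min\Big\{A,\frac{2A+\varepsilon}4,\varepsilon\Big\},$$
$$\tilde H=\min\Big\{1,\frac{A-\chi(A)+2\varepsilon G}{u^{n-1}}\Big\},\qquad\varphi=A-\tilde Hu^{n-1},$$
with $\tilde H=0$ on $[0,a]$. Let $x_0$ and $x_1$ solve $A(x_0)=\varepsilon/2$ and $A(x_1)=3\varepsilon/2$. Let $x_2$ be the first point at which $\tilde H=1$.

**Lemma 3.** *The function $\tilde H$ is an absolutely continuous CDF with support $[x_0,x_2]$. Moreover:*

*(a) $\tilde H\gtrsim\lambda u/(1+t)$ on $[x_1,1]$.*

*(b) If $t(x)\le(\ln\Lambda)/8$ and $x<x_2$, then $x>x_1$, and $x\tilde H'(x)\asymp\lambda/(1+t)$ wherever the derivative exists.*

*(c) $u(x_0)^{n-2}\ge1/\mathrm{poly}$ and $1/\mathrm{poly}\le1-x_2=o(1)$.*

*(d) $d\varphi=d\varphi^+-2\varepsilon\,dG$, where $\varphi^+$ is a positive measure of mass $2\varepsilon$ and $d\varphi^+\ge dA/2$ on $[a,x_1]$.*

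By (b), $Q=n\tilde H-G$ increases strictly from $0$ to $n-1$ on $[x_0,x_2]$. Split $n\tilde H$ into the CDFs
$$H_i=\min\{1,(Q-i+1)^+\}\quad(i<n),\qquad H_n=G.$$
Let $r_i:[0,1]\to\operatorname{supp}H_i$ be the inverse of $H_i$. Then $r_1(0)=x_0$. Every witness has $r_i>1/2$, because $Q(x_2)-Q(1/2)\gtrsim n\lambda$. Let $p(\xi)$ be the nondecreasing map that carries the measure $P(\xi)d\xi$ to $n\varphi^+$.

Given *seeds* $\theta_1,\dots,\theta_n,\xi\in[0,1]$, quote bidder $i$ the price $\max\{r_i(\theta_i),y_i\}$. On $E(\xi)$, quote bidder $n$ the price $p(\xi)$ instead. On that event nobody else can afford her price: the witnesses bid below their reserves, and they outbid bidders $1,\dots,m$.

**Step 2: Measure the cost of leaving the worst case.**

Fix a feasible $F$. Write $v_i=v(\omega_i)$, where $v$ is the quantile function and the $\omega_i$ are i.i.d. uniform. Define bidder $i$'s *credited payment* as
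$$\max\{r_i,y_i\}\,\mathbf 1\{\omega_i=\max\nolimits_j\omega_j,\ v_i\ge r_i\},\qquad r_i=r_i(\theta_i).\tag{6}$$
On $E(\xi)$, replace bidder $n$'s credited payment by $p(\xi)\mathbf 1\{v_n\ge p(\xi)\}$. Let $W$ be the sum of the credited payments. Actual revenue is at least $W$ at every profile.

Define the *slack* $S=\mathbb E W-R$, computed with uniform seeds that are independent of each other and of the values. For $s,\sigma\ge0$, let $B(s,\sigma)=s^n-\sigma^n-n\sigma^{n-1}(s-\sigma)\ge0$.

**Lemma 4.** $\displaystyle S\gtrsim\lambda\int_0^{x_1}(F^{n/2}-u^{n/2})^2dx+\lambda\int_{x_1}^1\frac{B(u,F)}{1+t}\,dx.$

**Step 3: Compute the seeds from rivals' bids.**

We first define a function $X\in[0,1]$ of $102$ labelled bids. Rank them, breaking ties by label. Let $y$ be the highest and $z$ the lowest. List the other $100$ in label order, and replace each bid $w$ by
$$\frac{u(w)-u(z)}{u(y)-u(z)},$$
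or by $0$ if the denominator vanishes. Write these numbers in binary and divide them into ten blocks of ten. Within each block, add digit by digit modulo two. Interleave the ten resulting digit sequences to obtain $X$.

Let $\xi$ be $X$ applied to the witnesses' bids. For each bidder $i$, fix a list of $m$ rivals, taking bidders $1,\dots,m$ when $i=n$. Let $w$ be the vector of their bids, and put $k=\lfloor m/200\rfloor$. For a subset $J$ of the list, let $M=\binom m{|J|}$, and let $\operatorname{rk}J\in\{0,\dots,M-1\}$ be its lexicographic rank among subsets of its size.

- The list is *spread* if $w_{(k)}>w_{(m+1-k)}$. Take $J=\{j:w_j\ge w_{(k)}\}$ and set $\theta_i=(\operatorname{rk}J+X)/M$, with $X$ applied to the $102$ highest entries.
- Otherwise the list is *clustered* at $z=w_{(k)}$. Take $J=\{j:w_j\ne z\}$ and $N=|J|\le m/100$. Set $\theta_i=0$ if $N=0$, and otherwise $\theta_i=\Pi_N^{-1}(\operatorname{rk}J/M)$, where
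$$\Pi_N(s)=s+(1-s)(-s/100)^N.\tag{7}$$

For $N\ge1$, $\Pi_N$ is a continuous, strictly increasing CDF on $[0,1]$. Its deviations from uniformity alternate in sign, so as to offset the unavoidable error at $N=0$.

We make one *exception*. If all rivals of bidder 1 bid the same $z\in[a\sqrt n,x_0)$, her price is $z$ instead of $x_0$. No bidder's price depends on her own bid, so the resulting mechanism is deterministic and DIC.

Call an atom of $F$ *heavy* if its mass $f$ satisfies $T:=n(1-f)<C_1\ln\Lambda$, where $C_1$ is a large absolute constant. Call it *light* otherwise. There is at most one heavy atom, and for it $T=o(\sqrt n)$.

**Lemma 5.** *With the computed seeds, $\mathbb EW\ge R+S-o(S)-\mathcal E$. Here $\mathcal E=0$ if there is no heavy atom, and*
$$\mathcal E\lesssim\frac{f^n}{n}\Big(z+\tau+\frac{\tau L}{1+T}\Big)$$
*if there is a heavy atom at $z$. The exception costs $o(S)$ in total over light atoms.*

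**Step 4: Cover the loss at a heavy atom.**

Without a heavy atom, Lemma 5 completes the proof. Otherwise put $\zeta=\tau/[8\bar\tau(1+T)]$, so that $a\sqrt n\le\zeta\le1/8$. By (5),
$$\mathcal E=o\big(\lambda f^n(z+\zeta)\big).$$
It suffices to find revenue of order $\lambda f^n(z+\zeta)$, either in $S$ or in addition to $W$. There are three cases.

*Case $z\le\zeta$.* On $[\zeta,2\zeta]$ we have $F\ge f$, $t\ge4(1+T)$ and $n(F-u)\ge t-T$. Hence $B(u,F)\ge F^n(t-T-1)\gtrsim f^n(1+t)$, and $u^{n/2}\le e^{-3/2}F^{n/2}$. Lemma 4 gives $S\gtrsim\lambda f^n\zeta$.

*Case $z>1/8$.* On $[1/16,1/8]$ we have $F=o(1)$ and $u^n\gtrsim1$. Lemma 4 gives $S\gtrsim\lambda$.

*Case $\zeta<z\le1/8$.* Suppose first that $z\ge x_0$. When all $n$ values equal $z$, bidder 1 can afford her price, so revenue is $z$. The conditional mean of $W$ is at most $z(\tilde H(z)+1/n)$. Since $1-\tilde H(1/8)\gtrsim\lambda$, the additional revenue is $\gtrsim\lambda zf^n$.

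If instead $z<x_0$, the exception adds
$$f^{n-1}\big(\rho(z)-\rho(x_0)\big)\ge f^{n-1}(zf-x_0T/n)\ge zf^n/2.$$
The last step uses $x_0\le8\tau/\ln\Lambda$, which gives $x_0T/n\lesssim a=o(z)$.

In each case, expected revenue is at least $R$ once $C_0$ is large. ∎

### 3.4 Selling Only to a Highest Bidder

On $E(\xi)$, bidder $n$ may win although the witnesses outbid her. Some such misallocation is necessary.

**Theorem 2.** *Suppose the seller knows only $\mu\in(0,1)$. For every $n\ge2$, each deterministic mechanism that sells only to a highest bidder has a guarantee strictly below $R$.*

*Proof of Theorem 2.* Constants here may depend on $n$ and $\mu$. Suppose first that, for some small $\epsilon>0$, we have $p_i(w)\ge a+\epsilon$ for all $i$ and all $w\in[a,1]^{n-1}$. Take $F_{a'}$ and raise all values below $a+\epsilon/2$ to that point. This distribution is feasible for some $a'<a$. Lemma 1 bounds revenue by $1-(1-a')^n<R$.

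Otherwise, for arbitrarily small $\epsilon$ there are $i$ and $w\in[a,1]^{n-1}$ with $p_i(w)<a+\epsilon$. Since only a highest bidder can win, $w\in[a,a+\epsilon]^{n-1}$. Take $F_{a'}$ and remove its mass $g=1-a'/(a+8\epsilon)$ below $a+8\epsilon$. Put half of it at $a-\epsilon$, and divide the rest equally among the coordinates of $w$. This changes $\mathbb E[v_{(1)}]$ by at most $9\epsilon g^n$, so some $a'=a+O(\epsilon^{n+1})$ gives feasibility.

Now $\rho\le a'$ everywhere. Since $(a+\epsilon)(1-g/2)=a-3\epsilon+O(\epsilon^2)$, we also have $\rho\le a'-\epsilon/2$ on $[0,a+\epsilon]$. Finally, $\Pr(v_{-i}=w)\gtrsim\epsilon^{n-1}$. Lemma 1 bounds revenue by $R+O(\epsilon^{n+1})-\Omega(\epsilon^n)<R$. ∎

## 4 Joint Information about Surplus and Competition

Under low competition, the worst-case distribution (1) already has an atom at zero. Nature then pays nothing to create one, and notches are profitable for every $n$.

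**Theorem 3.** *Suppose the seller knows $\mu$ and $\eta$, with $\underline\eta(\mu)<\eta<\mu$. For every $n\ge2$, we have $R^{\det}=R$ if and only if $\eta\ge\bar\eta(\mu)$. Otherwise,*
$$0<R-R^{\det}\le(\mu-\eta)/n.$$
*If $(\mu,\eta)$ is fixed as $n\to\infty$, and $\eta$ stays between $\underline\eta(\mu)$ and $\bar\eta(\mu)$ and bounded away from both, then $R-R^{\det}=\Theta(1/n)$.*

*Proof of Theorem 3.* If $\eta\ge\bar\eta(\mu)$, use the second-price auction with ties broken by label. If $\eta<\bar\eta(\mu)$, the upper bound on the loss follows from (B3) and Lemma 2.

For the lower bound, first fix $n$. Under (1), the map $(n\alpha,nq)\mapsto(\mu,\eta)$ is smooth. By the derivatives in Appendix A.7 of BCTYZ, its Jacobian determinant is
$$\frac\alpha q(1-q)^{n-2}(n-1)\int_\alpha^q(1-s)^{n-2}\,\frac{q-s}{s}\,ds>0.\tag{8}$$
By the inverse function theorem and Brouwer's theorem, any sufficiently small continuous perturbation of this map can be offset by a change of the same order in $(n\alpha,nq)$.

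Fix a mechanism and put $\delta=\gamma/n$, with $\gamma>0$ small. Suppose that at least half of the $p_i$ are at most $1-\delta$. Notch the positive ones among them as in (4). This preserves the atom at one and changes each statistic by at most $8n^2\delta^2\alpha=O(n\delta^2)$. Restore feasibility with parameters $(\alpha',q')$. Lemma 1, with $\mathcal W_i=\{(0,\dots,0)\}$, bounds revenue by
$$R+O(n\delta^2)-\tfrac12\delta\,n\alpha'(1-q')^{n-1}.$$

Otherwise, multiply all values by $1-\delta$ and restore feasibility. At least half of the bidders now have $\rho(p_i)=0$, so Lemma 1 gives the bound
$$R+O(\delta)-\tfrac12(1-\delta)\,n\alpha'(1-q')^{n-1}.$$
For small $\gamma$, both bounds are $R-\Omega(\gamma/n)$, with constants independent of the mechanism.

It remains to make the constants uniform in $n$ under the last hypothesis. We have $\eta\le n\alpha\le-\ln(1-\mu)$. If $nq\to\infty$ along a subsequence, the statistics under (1) and under $F_\alpha$ differ by at most $\alpha/q\to0$. If $n(q-\alpha)\to0$, they approach those of a Bernoulli distribution. The functions $\bar\eta$ and $\underline\eta$ have slopes $\lambda$ and $(n-1)[(1-\mu)^{-1/n}-1]$, which are locally bounded uniformly in $n$. Either case would therefore force $\eta$ to approach a boundary.

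So $(n\alpha,nq)$ stays in a compact subset of $\{(s,s'):0<s<s'\}$. Near that set, for large $n$, the first two derivatives of the map are bounded, while (8) and $n\alpha(1-q)^{n-1}$ are bounded away from zero. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 3

For $x>a$, let $Y$ be geometric on $\{1,2,\dots\}$ with mean $1/(1-u)=n/t$. By (2) and Jensen's inequality,
$$H=\frac{\lambda u}{1-u}\,\mathbb E\frac1{n-1+Y}\ge\frac{\lambda u}{1+t},\qquad xH'=\lambda\,\mathbb E\frac{Y}{n-1+Y}\asymp\frac\lambda{1+t}.$$
On $[x_1,1]$ we have $\chi(A)\le2A/3$, which gives (a).

If $t\le(\ln\Lambda)/8$, then $u^n\ge\Lambda^{-1/4}$ and $A\ge1/\Lambda$, whereas $\varepsilon\lesssim\Lambda^{-51}$. Hence $x>x_1$. Before truncation at one, $\tilde H-H=\varepsilon(2G-1)u^{1-n}$. The derivative of this difference, multiplied by $x$, is $O(\varepsilon\Lambda^{1/4}(1+t))=o(\lambda/(1+t))$. This gives (b), and monotonicity on $[1/2,1]$. Below $1/2$, $\tilde H=H\,(1-\chi(A)/A)$. It vanishes up to $x_0$ and increases strictly afterward, because $\chi$ is concave.

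For (c), note that $u(x_0)^{n-1}\ge A(x_0)=\varepsilon/2$. Also $1-H(x_2)\asymp\varepsilon$, so $1-x_2\asymp\varepsilon/\lambda$.

For (d), we have $\varphi=\chi(A)-2\varepsilon G$ up to $x_2$. Beyond $x_2$, $\varphi=(H-1)u^{n-1}$ rises from $-\varepsilon$ to $0$. It is increasing there because $H'\asymp\lambda$ and $1-H=O(\varepsilon)$. ∎

### A.2 Proof of Lemma 4

We use
$$(s^{n/2}-\sigma^{n/2})^2\le B(s,\sigma)\le n(s^{n/2}-\sigma^{n/2})^2.\tag{A.2.1}$$
The first inequality is convexity of $s^{n/2}$. The second follows from $B(s,\sigma)+B(\sigma,s)=n(s^{n-1}-\sigma^{n-1})(s-\sigma)$ and the AM–GM inequality.

Let $P_F(\xi)$ be the probability of $E(\xi)$ under $F$. Since $\sum_iH_i=n\tilde H$, the mean of $W$ is the revenue of the SPA-RR with reserve CDF $\tilde H$, plus
$$\int_0^1P_F(\xi)\Big[\rho(p(\xi))-\int\rho\,dG\Big]d\xi.$$

Subtract $\lambda(1-F^n)$ from the integrand in (B2) with $K=\tilde H$. The subtracted term has the same integral under $F$ and $F_a$. For $x>a$ we have $(\tilde Hu^{n-1})'=\lambda u^{n-1}/x-\varphi'$, so the derivative of the new integrand with respect to $F$ is
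$$n(n-1)\frac{\tilde H}{u}F^{n-2}(F-u)+nF^{n-1}x\varphi'u^{1-n}.$$
Integrate this from $u$ to $F$. Put $s=F/u$ and $\sigma=(P_F/P)^{1/(n-1)}$, and note that $\rho-a=-(x-a)(s-1)$ almost everywhere. Using Lemma 3(d), we obtain
$$S=\lambda\int_0^aF^n+\int_a^1\frac{\tilde H}{u}B(u,F)+\frac1n\int_0^1P(\xi)\Big[\Psi_\xi(p(\xi))-\int\Psi_\xi\,dG\Big]d\xi,\tag{A.2.2}$$
where $\Psi_\xi(x)=(x-a)[B(s(x),\sigma)-B(1,\sigma)]$.

Let $h(x)=(s(x)^{n/2}-1)^2$ and $h_\xi=(\sigma^{n/2}-1)^2$. By (A.2.1),
$$\tfrac12h-(n+1)h_\xi\le B(s,\sigma)-B(1,\sigma)\le2n(h+h_\xi).$$
By Lemma 3(d), the last term of (A.2.2) is therefore at least
$$\frac\lambda4\int_a^{x_1}(F^{n/2}-u^{n/2})^2-O\Big(\int Ph_\xi\,d\xi+a^{102}\int h\,dG\Big).\tag{A.2.3}$$

To bound $Ph_\xi$, let $\delta=|F-u|(b_\xi)+|F-u|(2b_\xi)$. We may ignore the countably many $\xi$ for which either point is an atom.

- If $\delta\le a$, then $|P_F/P-1|\lesssim\delta/a$. Hence $Ph_\xi\le P(P_F/P-1)^2\lesssim a^{100}\delta^2$.
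- If $\delta>a$, then $Ph_\xi\le P+P_FP^{-1/(n-1)}\lesssim P+P_F$ by (5). Here $P\lesssim a^{100}\delta^2$ and $P_F\lesssim\delta^2F(b_\xi)^m(1-F(b_\xi))^{100}\lesssim n^{-100}\delta^2$.

On $[1/8,3/4]$ we have $u^n\gtrsim1$, so the error in (A.2.3) is $O(n^{-100})\int_{1/8}^{3/4}B(u,F)$. On that interval $\tilde H\gtrsim\lambda$, and half of the second term in (A.2.2) absorbs the error. Lemma 3(a) completes the proof. ∎

### A.3 Two Auxiliary Estimates

Let $d(z,y)$ be the supremum of $|F(x)-u(x)|$ and $|F(x-)-u(x)|$ over $x\in[z,y]$.

**Claim 1.** *For $z\le y\le x_2$,*
$$\max\{F(z),u(z)\}^{n-2}d(z,y)^3\le\mathrm{poly}\cdot S.$$
*Also, $d(1/8,1/2)^3\lesssim S/\lambda$.*

*Proof of Claim 1.* Put $V=\max\{F,u\}$. Lemma 4 and (A.2.1) give $S\gtrsim(\lambda/n)\int V^{n-2}(F-u)^2$. Fix $x\le x_2$ and let $\delta=|F(x)-u(x)|$. The function $u$ is $(1/a)$-Lipschitz and $F$ is monotone.

If $F(x)>u(x)$, take the interval of length $\min\{a\delta/2,1-x_2\}$ to the right of $x$. If $F(x)<u(x)$, take the interval of length $a\delta/n$ to its left. On the chosen interval, $|F-u|\ge\delta/2$ and $V\ge(1-1/n)V(x)$. By Lemma 3(c), $V(x)^{n-2}\delta^3\le\mathrm{poly}\cdot S$. The same bound holds for left limits.

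Since $V$ is nondecreasing, only the left limit at $z$ needs attention. If $u(z)\ge(1-1/n)F(z)$, then $V(z-)\ge(1-1/n)V(z)$. Otherwise $|F(z-)-u(z)|\le F(z)\le n|F(z)-u(z)|$. Either way the first assertion follows.

On $[1/16,3/4]$, $u$ is $O(1)$-Lipschitz and $u^n\gtrsim1$. Lemma 4 gives $S\gtrsim\lambda\int_{1/16}^{3/4}(F-u)^2$, and the same argument proves the second assertion. ∎

Write $\operatorname{TV}(g)$ for total variation. We use Koksma's inequality: if the CDF of $\theta\in[0,1]$ is uniformly within $\delta$ of the uniform CDF, then $|\mathbb Eg(\theta)-\int_0^1 g|\le\delta\operatorname{TV}(g)$.

**Claim 2.** *Fix the lowest and highest arguments $z\le y<1$ of $X$. Let the quantiles of the other arguments range over intervals $I_1,\dots,I_{100}$ with $(F(z),F(y-))\subseteq I_j\subseteq[F(z-),F(y)]$. Put $\nu=F(y)-F(z-)$. Then*
$$\Big|\int_{I_1\times\dots\times I_{100}}\Big(g(X)-\int_0^1g\Big)\Big|\lesssim\operatorname{TV}(g)\,d(z,y)^5\,\nu^{95}.$$

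*Proof of Claim 2.* Write $d=d(z,y)$. If $\nu\le8d$, the trivial bound $\operatorname{TV}(g)\nu^{100}$ suffices.

Otherwise each $I_j$ has length at least $\nu/2$, with endpoints within $d$ of $u(z)$ and $u(y)$. Conditional on these intervals, the normalized bids are independent, and their CDFs are within $\delta=8d/\nu$ of uniform. The first $\ell$ digits of each are within $2^{\ell+1}\delta$ of uniform in the $\ell^1$ norm.

Under addition modulo two, the deviations from uniformity convolve, so their norms multiply or shrink. The first $10\ell$ interleaved digits are therefore within $10(2^{\ell+1}\delta)^{10}$ of uniform. The CDF of $X$ is thus within $O((2^\ell\delta)^{10}+2^{-10\ell})$ of uniform. Take $2^\ell\asymp\delta^{-1/2}$, or let $\ell\to\infty$ if $\delta=0$. This gives $O(\delta^5)$, and Koksma's inequality completes the proof. ∎

### A.4 Proof of Lemma 5

Bidder $i$'s credited payment depends on no seed other than $\theta_i$ and, if $i=n$, $\xi$. We replace each $\theta_i$ by an independent uniform variable, then do the same for $\xi$, and bound the errors.

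Condition on the quantiles of $i$'s rivals. Her expected credited payment does not depend on $\theta_i$ if $y_i>x_2$, or if $i=n$ and $E(\xi)$ holds. Otherwise it has the form $x(1-\omega)$ with $x\in[x_0,x_2]$ and $\omega\in[F(x-),F(x)]$. It then differs from $a$ by at most
$$d(x_0,x_2)\le\mathrm{poly}\cdot S^{1/3},\tag{A.4.1}$$
by Claim 1 and Lemma 3(c). Also, (6) has total variation at most $2$ in $\theta_i$.

In both cases of Step 3, the set $J$ is uniform among subsets of its size, conditional on the two label-ordered subvectors of quantiles inside and outside $J$. This follows from exchangeability.

*Spread lists.* Here $k\le|J|\le m-k$, so $M\ge2^k$. Averaging over $J$ replaces a function $g(\theta_i)$ by $M^{-1}\sum_{j<M}g((j+X)/M)$. This function of $X$ has the same integral as $g$ and total variation at most $\operatorname{TV}(g)/M$.

Fix the labels of the highest, the lowest and the $100$ middle entries among the top $102$. There are at most $n^{102}$ choices. Fix also all rivals' quantiles except the middle ones. These determine $z$, $y$, $y_i$ and $M$, and also $E(\xi)$ when $i=n$. We may assume $y_i\le x_2$.

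We bound the error, integrated over the middle quantiles, in two ways. By (A.4.1), it is at most $\mathrm{poly}\cdot S^{1/3}$. For the second bound, fix $\omega_i$ as well. The payment vanishes unless $\omega_i$ exceeds all rivals' quantiles, in which case $\omega_i>F(y-)$. The middle quantiles then range over intervals of the form in Claim 2, which gives $O(d(z,y)^5/M)$.

Take the geometric mean of the two bounds. The remaining entries of the list are all at most $z$ with probability $F(z)^{m-102}\le F(z)^{5(n-2)/6}$. By Claim 1, the total error is at most
$$\mathrm{poly}\cdot2^{-k/2}S^{1/6}\sup_{z\le y\le x_2}\big[F(z)^{n-2}d(z,y)^3\big]^{5/6}\le\mathrm{poly}\cdot2^{-k/2}S=o(S).$$

*Light atoms.* Almost surely, a list can cluster only at an atom. Consider a light atom $z\le x_2$ of mass $f$. Since $d(z,z)\ge f/2$, Claim 1 gives
$$f^{n+1}\le\mathrm{poly}\cdot S.\tag{A.4.2}$$
Given $N$, the CDF of $\theta_i$ is within $100^{-N}+1/M\le2\cdot100^{-N}$ of uniform. Taking the geometric mean of Koksma's bound and (A.4.1), the conditional error is at most $\mathrm{poly}\cdot S^{1/6}10^{-N}$. Moreover,
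$$\sum_{N\le m/100}\binom mNf^{m-N}\Big(\frac{1-f}{10}\Big)^N\le f^{0.85m}.$$
For $f\ge1/2$ this follows from $0.1+0.9f\le f^{0.85}$. For $f<1/2$ it follows from $1.1f^{0.99}\le f^{0.85}$.

By (A.4.2), the atom contributes at most $\mathrm{poly}\cdot Sf^{1+n/100}$. The sum over light atoms is at most $\mathrm{poly}\cdot\Lambda^{-C_1/100}S$, which is $o(S)$ when $C_1$ is large.

*The exception.* At a light atom $z\in[a\sqrt n,x_0)$, the exception costs $f^{n-1}(\rho(x_0)-\rho(z))$. If $f\ge1/2$, then $\rho(z)\ge a$, and (A.4.1) and (A.4.2) bound the cost by $\mathrm{poly}\cdot Sf^{n/4}$. If $f<1/2$, Claim 1 and $u(z)^n\ge e^{-2\sqrt n}$ give the same bound with an extra factor $e^{\sqrt n}$. Both sums are $o(S)$.

*The heavy atom.* Let $\mathcal C$ be the event that the list clusters at the heavy atom $z$. Define
$$\Delta(\omega,s)=\mathbb E\big[\mathbf 1_{\mathcal C}\,\mathbf 1\{\max\nolimits_{j\ne i}\omega_j\le\omega\}\,(\mathbf 1\{\theta_i\le s\}-s)\big].$$
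Write (6) as surplus minus information rent:
$$v_i\mathbf 1\{\omega_i=\max\nolimits_j\omega_j,\ r_i\le v_i\}-\int_0^1\mathbf 1\{\max\{r_i,y_i\}\le x<v_i\}\,dx.$$
On $\mathcal C$, using the computed seed instead of a uniform one changes its expectation by
$$\int_{v(\omega)\in\operatorname{supp}H_i}v(\omega)\,\Delta\big(\omega,H_i(v(\omega))\big)\,d\omega-\int_{\operatorname{supp}H_i}(1-F(x))\,\Delta\big(F(x),H_i(x)\big)\,dx.\tag{A.4.3}$$

Suppose $\omega\ge F(z)$. Each set $J$ of size $N<k$ occurs, with all list quantiles at most $\omega$, with probability $f^{m-N}(\omega-f)^N$. For $N\ge k$ this is an upper bound. By (7) and the binomial theorem,
$$\Delta(\omega,s)=\omega^{102}(1-s)\Big(f-\frac{s(\omega-f)}{100}\Big)^m+O(f^nT/n).\tag{A.4.4}$$
To check the remainder, put $\gamma=(1-f)/f\lesssim T/n$. Rounding $\Pi_N$ to multiples of $1/M$ contributes at most $f^m\sum_{N\ge1}\gamma^N$. The terms with $N\ge k$ contribute at most $f^m\sum_{N\ge k}(6\gamma)^N$, because $\binom mN\le600^N$ for them.

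Next suppose $F(z-)<\omega<F(z)$, and put $f'=\omega-F(z-)$. If $f'\ge1/2$, the same calculation with $f'$ in place of $f$ gives $|\Delta|\lesssim f'^m$. Otherwise $|\Delta|\le0.6^m$. These quantiles contribute $O(zf^n/n)$ to (A.4.3). Smaller quantiles contribute nothing.

The main term in (A.4.4) is nonnegative, and each point lies in at most three of the supports. Put $T_x=n(1-F(x))$, so that $T_x\le T$ for $x\ge z$. Summing (A.4.3) over bidders bounds the loss by a constant times
$$\frac{f^n}{n}\bigg[z+\int_z^1T_x\Big(\frac Tn+\sum_{i:\,x\in\operatorname{supp}H_i}e^{-(T-T_x)H_i(x)/200}\Big)dx\bigg].\tag{A.4.5}$$
Let $t_*=\min\{1+T,\ln\Lambda\}/8\asymp1+T$, and split the integral into three parts.

1. Where $t\ge t_*$, the integral is $O(T\tau/t_*)=O(\tau)$.

2. Where $t<t_*$ and $T_x>\max\{1,4t\}$, we have $u^{n/2}-F^{n/2}\ge e^{-t}-e^{-T_x/2}\gtrsim e^{-T/4}$. The bound in Lemma 4 then has density $\gtrsim\lambda e^{-T/2}/(1+T)$. The loss has density $O(Te^{-T}/n)$. So this part of (A.4.5) is $O(S/(\lambda n))=o(S)$.

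3. Elsewhere, $T_x\le(1+T)/2$ and $T_x\lesssim\psi(x):=t+1-F^n$, and $\psi$ is nonincreasing. Consider a block $[x,2x]$ with $\tau/t_*\le x\le1$. By Lemma 3(b), it meets $O(n\lambda/(1+t))$ supports. For $i<n$, the slope of $H_i$ on its support within the block is $\asymp n\lambda/[x(1+t)]$. The support of $H_n$ meets the block only if $x\ge1/4$. Hence
$$\int_x^{2x}\Big(\frac Tn+\sum_{i:\,x'\in\operatorname{supp}H_i}e^{-TH_i(x')/400}\Big)dx'\lesssim\frac x{1+T}.$$
Summing over dyadic blocks bounds this part of the integral by a constant times
$$\frac1{1+T}\int_{\min\{1,\tau/(2t_*)\}}^1\psi\,dx\lesssim\frac{\mu+\tau\ln^+(2t_*/\tau)}{1+T}\lesssim\tau+\frac{\tau L}{1+T}.$$

For bidder $n$, we must also subtract the contribution of (6) on $E(\xi)$, where its conditional mean is $\rho(r_n(\theta_n))$. On $\mathcal C$, this event requires all witnesses to exceed $z$, which has probability at most $(T/n)^{102}$. Given their bids, it restricts the list quantiles to at most $F(b_\xi-)\ge F(z)$. By (A.4.4) and $\operatorname{TV}(\rho)\le2\mu$, the correction is $O(f^n\mu(T/n)^{102})=O(f^n\tau/n)$. This proves the bound on $\mathcal E$.

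*The seed $\xi$.* Now let $\theta_n$ be uniform. Fix the labels of the lowest and highest witnesses and their bids $z\le y$. The part of $\mathbb EW$ that depends on $\xi$ is
$$g(\xi)=\mathbf 1\{b_\xi\le z,\ y<2b_\xi\}\,F(b_\xi-)^m\Big[\rho(p(\xi))-\int\rho\,dG\Big].$$
It vanishes unless $[z,y]\subseteq[1/8,1/2]$, and $\operatorname{TV}(g)\lesssim F(z-)^m$. Since $F(z-)^m(1-F(z-))^{95}\lesssim n^{-95}$, Claims 1 and 2 bound the error by $O(n^{-95}S/\lambda)=o(S)$. ∎
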